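# HOW FAR ROBUST COMBINATION CAN BE IMPROVED WHEN THE MEAN IS A MEDIAN

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $l_1$-ARM combines $K$ regression estimates with an absolute prediction risk within order $\sqrt{\log K/n}$ of the best. We determine how far this can be improved when the conditional mean is also a conditional median, with no assumption on the error density. Let the regression function and the candidates lie in $[-A/2,A/2]$, and let the conditional variance be at most $B^2$. If one candidate is the regression function, the remainder can be reduced to $2\sqrt{A^2+B^2}\log K/n$, and the factor 2 cannot be lowered. For candidates at $L_2$ distance $r$ from the regression function we find, up to constants, all remainders that can be guaranteed as functions of $r$. In particular, for fixed $K$ no method has both the rate $1/n$ at $r=0$ and the rate $n^{-1/2}$ for all $r$. With only a bounded conditional $p$th moment, $1\le p\le2$, the optimal rate at $r=0$ is $(\log K/n)^{3/2-1/p}$. We also obtain optimal rates for bounded linear models and for symmetric errors of bounded scale that have no moments.

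*Key words and phrases:* Absolute loss, ARM, combining procedures, margin condition, minimax lower bound.

## 1. Introduction

When several regression methods are available, one may combine them instead of choosing one. The ARM of Yang (2001) weights the candidates by their squared prediction errors. To limit the effect of outliers, Wei and Yang (2012) used absolute errors instead. For bounded candidates and errors with an exponential moment, they proved that the absolute prediction risk of their $l_1$-ARM exceeds that of the best of $K$ candidates by at most $C\sqrt{\log K/n}$. Audibert (2009) obtained the same order without exponential moments, and in the worst case this order is optimal.

Wei and Yang also single out the situation in which the error has conditional median zero as well as conditional mean zero. The regression function is then the ideal predictor under both losses. They use this to reduce the coefficient of a screening term, and they note that a good selection method for a linear model of dimension $m$ brings the prediction within order $\sqrt{m/n}$ of the ideal. How close to the ideal can one really get?

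Known faster rates use the behavior of the error distribution near its median. If the density is bounded above, the excess absolute risk is at most a multiple of the squared estimation error, so least squares works. If there is enough mass near the median, a so-called margin condition, then least absolute deviations works; see Steinwart and Christmann (2011), Belloni and Chernozhukov (2011), and Alquier, Cottet, and Lecué (2019). Neither property follows from the conditions of Wei and Yang, which allow atoms, gaps, and error laws that change with the predictors. In classification, Bousquet and Zhivotovskiy (2021) avoid margin conditions by allowing abstention. We know of no earlier fast rate for absolute loss that rests on the agreement of mean and median in place of a condition on the density.

Our findings, all for bounded regression functions and candidates, are these.

1. With bounded conditional variance and a correct candidate, a mixing algorithm has remainder of order $\log K/n$, with an optimal numerical factor.
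2. For a candidate at distance $r$ from the regression function, the best possible remainders form a one-parameter family. The bound of Wei and Yang is at one end and the fast rate is at the other. For fixed $K$, the fast rate costs a factor $\sqrt{\log n}$ in the worst case.
3. For a correct linear model of dimension $m$, the minimax distance from the ideal is $(m/n)^{3/2-1/p}$ under a conditional $p$th moment bound, $1\le p\le 2$. It is $m/n$ for symmetric errors of bounded scale, including the normal–Cauchy mixture in the simulations of Wei and Yang.

Section 2 describes two methods, and Section 3 gives examples that explain the gain. The theorems are in Section 4 and concluding remarks in Section 5. All proofs are in the Appendix.

## 2. The Proposed Methods

Let $(\mathbf x,Y),(\mathbf x_1,Y_1),(\mathbf x_2,Y_2),\ldots$ be iid, with $Y=f(\mathbf x)+\varepsilon$. The law of $\mathbf x$ is arbitrary and unknown, and $\|\cdot\|$ is its $L_2$ norm. We measure a predictor $g$ by
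$$R(g)=E\big(|Y-g(\mathbf x)|-|\varepsilon|\big).$$
This is finite for bounded $f$ and $g$. When zero is a conditional median of $\varepsilon$, it is the excess over the ideal prediction risk. Candidates are treated as fixed, so they may be built on separate data. The function $f$ and the candidates take values in $[-A/2,A/2]$, and $B$ bounds the error scale as specified in Section 4.

### 2.1. Mixing with two losses

Let $g_1,\ldots,g_K$ be the candidates, $S=\sqrt{A^2+B^2}$, and $0<\eta\le1$.

Step 1. Set $w_{j,1}=1/K$. Carry out Steps 2 and 3 for $i=1,\ldots,n$.

Step 2. Let $\bar f_i(\mathbf x)$ be the maximizer over $y\in[-A/2,A/2]$ of
$$\sum_j w_{j,i}\exp\{-\eta^2(g_j(\mathbf x)-y)^2/(3S^2)\}.$$

Step 3. Compute
$$d_{j,i}=\frac{\eta\,(g_j(\mathbf x_i)-\bar f_i(\mathbf x_i))}{S},\qquad G_i=\frac12\Big\{\operatorname{sign}(Y_i-\bar f_i(\mathbf x_i))+\frac{Y_i-\bar f_i(\mathbf x_i)}{S}\Big\},$$
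and set $w_{j,i+1}=w_{j,i}\exp\{d_{j,i}G_i-d_{j,i}^2G_i^2/6-d_{j,i}^2/3\}$.

Step 4. Output $\tilde f=n^{-1}\sum_{i=1}^n\bar f_i$.

**Remarks.**

1. The function in Step 2 is strictly concave on the interval, and its derivative vanishes at the maximizer.
2. The score $G_i$ averages those of absolute and quadratic loss. Such mixtures have long been used for efficiency (Dodge and Jurečková (2000)). Wei and Yang add a vanishing quadratic term in their proof, but not in their weights. The linearized second-order update follows an idea used by Wintenberger (2017).

### 2.2. Anchoring at a pilot estimate

The second method handles models as well as single functions, and allows heavier tails. Here we fix the scale at $A=2$, $B=1$, and use $2n$ observations. Let $F_1,\ldots,F_K$ be sets of functions into $[-1,1]$, with complexities $h_j$ such that
$$1\le h_j\le n,\qquad \dim\operatorname{span}F_j\le h_j,\qquad \sum_je^{-h_j}\le1.\tag{2.1}$$
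The error condition of Section 4 determines an exponent $\gamma\in[0,1/2]$. For a tuning parameter $\lambda\ge1$, put $b_j=(h_j/n)^\gamma$, $\delta_j=\min(1,\lambda b_j)$, and $\psi_j(r)=\psi(r;h_j,\delta_j)$, where
$$\psi(r;h,\delta)=\delta\sqrt{\frac hn}+r\sqrt{\frac{h+\log(1+r^2/\delta^2)}{n}}.$$
Write $T_M$ for clipping to $[-M,M]$. The symbols $P_n$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ denote the empirical mean, inner product and norm on the half of the data in use. The absolute constants $\kappa_1,\kappa_2$ are fixed in the Appendix.

Step 1. Divide the data into halves $Z^{(1)}$ and $Z^{(2)}$.

Step 2. On $Z^{(1)}$, find a pilot $\hat f_0$ by minimizing one of the following over $j$ and $g\in F_j$.

(a) For symmetric errors, minimize $P_nH(Y-g)+\kappa_2h_j/n$, where $H(u)=\int_0^uT_3(v)\,dv$ is Huber's loss.

(b) Under a $p$th moment bound, minimize $\Delta(g)+90b_j$, with $\Delta$ defined as follows. For each pair $k,l$, let $t_{kl}=h_k+h_l$. Let $U_{kl}$ be a $1/2$-net, of size at most $5^{t_{kl}}$, of the $\|\cdot\|_n$ unit sphere of $\operatorname{span}(F_k\cup F_l)$, chosen from the design points alone. Then
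$$\Delta(g)=\max_{k,l}\max_{u\in U_{kl}}\Big(\big|P_nT_{(n/t_{kl})^{1/p}}(uY)-\langle u,g\rangle_n\big|-45(t_{kl}/n)^\gamma\Big)_+ .$$

Step 3. On $Z^{(2)}$, let $\tilde f$ minimize $P_n|Y-g|+\kappa_1\psi_j(\|g-\hat f_0\|_n)$ over $j$ and $g\in F_j$.

**Remarks.**

1. We assume the usual measurability and that the minima are attained. Minimizing to within $1/n$ changes only constants. Empty maxima are zero.
2. Step 2(b) uses truncated means, as in Bubeck, Cesa-Bianchi, and Lugosi (2013), in a comparison of linear functionals like that of Goldenshluger (2009).
3. The logarithm in $\psi$ is familiar from online learning relative to a fixed origin (Streeter and McMahan (2012); McMahan and Orabona (2014)). Here the origin is estimated using a second loss.

## 3. Two Examples

Suppose there are no predictors and $f=0$. Let $\varepsilon$ equal 0 with probability $\tau$ and $\pm1$ with probability $(1-\tau)/2$ each. Then $R(b)=\tau|b|$ for $|b|\le1$.

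**Least squares is slow.** Take $\tau=1/2$. The sample mean is of order $n^{-1/2}$, and so is its excess risk, although it is fitted in the correct model.

**Least absolute deviations is slow.** Take $\tau=n^{-1/2}$. By the central limit theorem, the sample median is $\pm1$ with probability tending to $2\Phi(-1)$. Its excess risk is again of order $n^{-1/2}$.

In both cases the excess risk is a distance times a probability. Quadratic loss controls the distance and absolute loss controls the probability, each to order $n^{-1/2}$. When the two losses have the same minimizer, one can hope to control both factors at once.

## 4. Theory

Condition 1: The function $f$ and all candidates take values in $[-A/2,A/2]$.

Condition 2: Given $\mathbf x$, the error has mean zero, zero is a median, and $E(|\varepsilon|^p\mid\mathbf x)\le B^p$, where $1\le p\le2$. In this case $\gamma=1-1/p$.

Condition 3: Given $\mathbf x$, the error is symmetric about zero and $P(|\varepsilon|\le B\mid\mathbf x)\ge1/2$. In this case $\gamma=1/2$.

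Conditions 1 and 2 with $p=2$ are the assumptions of the second part of Theorem 1 of Wei and Yang (2012), with their exponential moment condition removed.

**Theorem 1.** *Assume Conditions 1 and 2 with $p=2$.*

1. *For $0<\eta<1$, the method of Section 2.1 satisfies*
$$ER(\tilde f)\le\min_j\Big\{R(g_j)+\frac{\|g_j-f\|^2}{4(1-\eta)S}\Big\}+\frac{2S\log K}{\eta n}.$$
*If $f$ is one of the candidates and $\eta=1$, then*
$$E|Y-\tilde f(\mathbf x)|\le E|\varepsilon|+2\sqrt{A^2+B^2}\,\frac{\log K}{n}.$$

2. *Fix $A,B>0$, and let $K\to\infty$ with $\log K/n\to0$. There are $K$ candidates such that every estimator $\hat f$ based on $n$ observations has*
$$ER(\hat f)\ge(2-o(1))B\,\frac{\log K}{n}$$
*for some distribution that satisfies the conditions, has $|\varepsilon|\le2B$, and has $f$ among the candidates.*

Since $A/B$ can be arbitrarily small, the factor 2 in Part 1 is the best possible.

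From now on $A=2$, $B=1$, and there are $2n$ observations. Upper bounds for other scales follow by rescaling. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

**Theorem 2.** *Assume (2.1), Condition 1, and either Condition 2 or Condition 3. The method of Section 2.2, with the corresponding pilot, satisfies*
$$ER(\tilde f)\le\min_j\inf_{g\in F_j}\big\{R(g)+C\,\psi_j(\|g-f\|)\big\}.$$

To state the converse, consider three problems, each with a common complexity $h_j=h\le n$. Linear models are restricted to their members with values in $[-1,1]$.

- (I) $K\ge2$ single functions, with $h=1+\log K$.
- (II) One linear model of dimension $m\ge 1$, with $h=m$.
- (III) All models using $m\ge1$ out of $q\ge2m$ predictors, with $h=m\{2+\log(q/m)\}$.

A *method* is any rule that produces an estimator $\hat f$ from the candidates and the data. It may depend on the error condition in force. Its *remainder* is
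$$\rho(r)=\sup\{ER(\hat f)-R(g)\}.$$
The supremum is over all candidate families of the given type, all distributions satisfying the conditions, and all candidate functions $g$ with $\|g-f\|\le r$.

**Theorem 3.** *Consider (I), (II) or (III), under Condition 1 and either Condition 2 or Condition 3.*

1. *For every $\delta\in[(h/n)^\gamma,1]$, some method has $\rho(r)\le C\psi(r;h,\delta)$ for all $r\in[0,1]$.*
2. *For every method, there is a $\delta\in[(h/n)^\gamma,1]$ such that $\rho(r)\ge c\psi(r;h,\delta)$ for all $r\in[0,1]$.*
3. *For every method, $0<r\le1$ and $0<\tau\le1/3$,*
$$\rho(r)<\frac{\tau r}{8}\quad\text{implies}\quad\rho(0)\ge\frac{\tau r}{16}e^{-12n\tau^2}.$$
*This remains true if $\rho$ is defined using only symmetric errors bounded by 1.*

**Remarks.**

1. Taking $r=0$, the minimax distance from the ideal prediction in a correct model is of order $(h/n)^{\gamma+1/2}$. This is $(h/n)^{3/2-1/p}$ under Condition 2 and $h/n$ under Condition 3. If $f$ is only assumed to be a conditional median, the order is at least $\sqrt{h/n}$, even for bounded errors; see Step B of the proof.

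2. The choice $\delta=1$ gives the order of the bound of Wei and Yang. Suppose a method has $\rho(1)\le C_0\sqrt{\log K/n}$ for symmetric errors bounded by 1, as the $l_1$-ARM of their theorem does. Part 3 with $\tau=9C_0\sqrt{\log K/n}$ gives
$$\rho(0)\ge\frac{C_0}{2}\,K^{-972C_0^2}\sqrt{\frac{\log K}{n}}$$
whenever $\tau\le1/3$. For fixed $K$, their guarantee itself thus forces the order $n^{-1/2}$ even when a candidate is exactly right. By Parts 1 and 2, when $\gamma=1/2$ the two rates can be had together if and only if $\log K$ is at least of order $\log n$. Related prices of adaptation appear in Brown and Low (1996) and Carmon and Hinder (2024).

3. Let $\gamma=1/2$, $\lambda=1$, and let $f$ be linear in $m$ predictors. Suppose one of $K$ selection methods, run on separate data, returns a correct model of size $O(m)$ except with probability $\alpha$. Apply Theorem 2 to the selected models, with $h_j$ equal to the dimension plus $\log K$, dropping those with $h_j>n$. Since $R\le2$, this gives $ER(\tilde f)=O((m+\log K)/n+\alpha)$. The order in Remark 7 of Section 4 of Wei and Yang is $\sqrt{m/n}$. Our method refits the selected models; the first example of Section 3 shows that a least squares fit can itself be that slow.

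4. The upper bounds under Condition 2 do not use the median assumption. Its role is to make $R\ge0$, so that a small $R$ means a nearly ideal prediction.

The same argument applies to smoothness classes. Let $\mathcal H^\beta$ consist of the functions on $[0,1]^d$ whose partial derivatives of order $0,\ldots,\lceil\beta\rceil-1$ are bounded by 1, those of the top order being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant 1.

**Theorem 4.** *Under Condition 2 or Condition 3, the minimax value of $ER(\hat f)$ over $f\in\mathcal H^\beta$, all designs, and all permitted error laws is of order*
$$n^{-\beta(\gamma+1/2)/(\beta+\gamma d)}\ \text{ if }\beta>d/2,\qquad n^{-\beta/d}\ \text{ if }\beta<d/2.$$
*The constants may depend on $\beta$, $d$ and $\gamma$.*

For $\gamma=1/2$, these are the exponents that Rakhlin, Sridharan, and Tsybakov (2017) found for regret under *squared* loss.

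## 5. Concluding Remarks

Absolute loss is usually offered as a replacement for quadratic loss. When the mean is a median, using both can square the excess risk that either guarantees alone, and no density assumption is needed. The gain diminishes as the best candidate moves away from the regression function or, for asymmetric errors, as moments are lost. Theorem 3 describes both effects up to constants.

Our methods take the scale bounds and the error condition as known. The method of Section 2.2 is meant to establish rates and is not computationally practical in general. The constants in the two parts of Theorem 1 meet only as $A/B\to0$, and we have not treated the case $\beta=d/2$. Several lower bounds use error laws that depend on $\mathbf x$, as the conditions permit.

## 6. Appendix: Proofs

### 6.1. Proof of Theorem 1

*Part 1.* We use the inequality
$$e^{v-v^2/6}\le1+v+v^2/3,\qquad v\in\mathbb R,$$
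of Delyon (2009). It holds because $\log(1+v+v^2/3)-v+v^2/6$ vanishes at zero and has derivative $v^3/\{9(1+v+v^2/3)\}$.

Let $E_i$ denote expectation given $\mathbf x_i$ and the first $i-1$ observations. Since $E_i(Y_i-\bar f_i(\mathbf x_i))^2\le S^2$, we have $E_iG_i^2\le1$. The first-order condition in Step 2 is $\sum_jw_{j,i}d_{j,i}e^{-d_{j,i}^2/3}=0$. Therefore
$$E_i\sum_jw_{j,i+1}\le\sum_jw_{j,i}e^{-d_{j,i}^2/3}\Big(1+d_{j,i}E_iG_i+\frac{d_{j,i}^2}3\Big)\le\sum_jw_{j,i}.$$
Thus $Ew_{j,n+1}\le1$ for each $j$. Jensen's inequality and $E_iG_i^2\le 1$ give
$$\sum_{i=1}^nE\big(d_{j,i}G_i-d_{j,i}^2/2\big)\le\log K.$$

Evaluate all functions at $\mathbf x_i$ and put $D=g_j-\bar f_i$. By convexity, $D\operatorname{sign}(Y_i-\bar f_i)\ge|Y_i-\bar f_i|-|Y_i-g_j|$. Also $E_i(Y_i-\bar f_i)=D+f-g_j$. Hence
$$\frac{2S}\eta E_i\Big(d_{j,i}G_i-\frac{d_{j,i}^2}2\Big)\ge E_i\big(|Y_i-\bar f_i|-|Y_i-g_j|\big)+\frac{(1-\eta)D^2+D(f-g_j)}{S}.$$
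The last fraction is at least $-(f-g_j)^2/\{4(1-\eta)S\}$ if $\eta<1$, and is zero if $\eta=1$ and $g_j=f$. Average over $i$ and use the convexity of $R$.

*Part 2.* Fix $0<\alpha<1$, and put $\tau^2=2(1-\alpha)\log K/n$ and $a=B\tau$. For large $n$, $a\le A/2$ and $\tau<1/3$. Let $\mathbf x=(x^{(1)},\ldots,x^{(K)})$ be uniform on $\{-1,1\}^K$, and let $g_j(\mathbf x)=ax^{(j)}$.

Under $P_j$, given $\mathbf x$ and with $s=x^{(j)}$, let $Y$ equal $a$ and $-a$ with probability $\tau$ each, and $\pm B$ with probability $(1-2\tau\pm s\tau)/2$. The conditional mean and median both equal $sa$, and the variance is at most $B^2$. Predicting $y\in[-a,a]$ has conditional excess risk $\tau(a-sy)$. Clipping does not increase the risk, so we may assume $|\hat f|\le a$.

Let $J$ be uniform on $\{1,\ldots,K\}$, with posterior probabilities $\pi_j$. Then
$$E\{x^{(J)}\hat f(\mathbf x)\}\le aE\Big|\sum_j\pi_jx^{(j)}\Big|\le a\Big(E\sum_j\pi_j^2\Big)^{1/2}=a(E\pi_J)^{1/2}.$$
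The average excess risk is therefore at least $B\tau^2\{1-(E\pi_J)^{1/2}\}$.

Let $P_0$ be the law obtained by putting $s=0$, and let $\Lambda_j$ be the likelihood ratio of the sample under $P_j$ to that under $P_0$. With $\theta=\tau/(1-2\tau)$, each factor of $\Lambda_j$ equals $1\pm\theta$ with $P_j$-probability $(1-2\tau)(1\pm\theta)/2$, and equals 1 otherwise. So under $P_j$, $\log\Lambda_j$ has mean $(1-\alpha+o(1))\log K$ and variance $O(\log K)$. By Chebyshev's inequality, $P_j(\Lambda_j>K^{1-\alpha/2})\to0$. Hence
$$E\pi_J=\frac1K\sum_jE_{P_0}(\Lambda_j\pi_j)\le o(1)+K^{-\alpha/2}E_{P_0}\sum_j\pi_j\to0.$$
The average excess risk is at least $(1-o(1))B\tau^2$. Letting $\alpha\to0$ slowly completes the proof. ∎

### 6.2. Proof of Theorem 2

The function $\psi(r)=\psi(r;h,\delta)$ increases in $r$. It is concave in $r^2$, because a geometric mean of two nonnegative concave functions is concave. For $a\ge1$,
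$$\psi(ar)\le a^2\psi(r),\qquad \psi(\delta)\le3\psi(0),\qquad\text{so}\qquad\psi(a(r+\delta))\le12a^2\psi(r).\tag{6.1}$$
Put $\delta_0=\min(1,\lambda n^{-\gamma})$. Then $\delta_j\ge\sqrt{h_j/n}$ and $\delta_0\le\delta_j\le\delta_0\sqrt{h_j}$.

Let $\xi_i$ be independent random signs. For every function $g_0$ into $[-1,1]$ and every $s\ge\delta_j$,
$$E\sup_{g\in F_j,\ \|g-g_0\|\le s}\Big|\frac1n\sum_{i=1}^n\xi_i(g-g_0)(\mathbf x_i)\Big|\le2s\sqrt{\frac{h_j}n}.\tag{6.2}$$
To see this, expand in an orthonormal basis of the span of $F_j$ and $g_0$, and apply the Cauchy–Schwarz inequality. Lemmas 1 and 2 use the dimension bound in (2.1) only through (6.2).

**Lemma 1.** *Fix $g_0$ with values in $[-1,1]$. Let $\phi(\mathbf x,y,\cdot)$ be 1-Lipschitz and vanish at zero, and put $\phi_g(\mathbf x,y)=\phi(\mathbf x,y,g(\mathbf x)-g_0(\mathbf x))$. There are an absolute constant $\kappa_1$ and a random variable $V\ge0$ with $EV\le C\delta_0/\sqrt n$ such that, for all $j$ and $g\in F_j$,*
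$$|(P_n-P)\phi_g|\le\kappa_1\psi_j\big(\min\{\|g-g_0\|,\|g-g_0\|_n\}\big)+V.$$

*Proof.* Fix $j$ and drop it from the notation. For $k\ge0$ let $s_k=2^k\delta$. Let $Z_k$ and $Z_k'$ be the suprema of $|(P_n-P)\phi_g|$ and $|(P_n-P)(g-g_0)^2|$ over $g\in F$ with $\|g-g_0\|\le s_k$.

By symmetrization, contraction and (6.2), $EZ_k\le8s_k\sqrt{h/n}$. Talagrand's inequality states that the supremum $Z$ of $|(P_n-P)\phi|$, over functions bounded by 2 with $L_2$ norm at most $s$, exceeds $C(EZ+s\sqrt{t/n}+t/n)$ with probability at most $e^{-t}$; see Boucheron, Lugosi, and Massart (2013, Chaps. 11–12). The same bounds apply to $Z_k'/4$, since $\min(u^2,4)/4$ is 1-Lipschitz. Thus, for an absolute constant $C_1$,
$$P\{\max(Z_k,Z_k')>C_1(s_k\sqrt{t/n}+t/n)\}\le2e^{-t},\qquad t\ge h.\tag{6.3}$$

Take $t=4(h+k)$, and note that $(h+k)/n\le(1+k)4^{-k}s_k^2\le s_k^2$. On an event $\Omega_k$ of probability at least $1-2e^{-4(h+k)}$,
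$$\max(Z_k,Z_k')\le6C_1s_k\sqrt{(h+k)/n}\le6C_1\sqrt{1+k}\,2^{-k}s_k^2.$$
Choose an absolute $k_0\ge0$ such that the last expression is at most $s_k^2/8$ for $k>k_0$.

Given $g$, let $k$ be the least index with $\|g-g_0\|\le s_k$, and suppose $\Omega_k$ occurs. If $k\le k_0$, then $Z_k\le\kappa_1\psi(0)$ for a large enough absolute $\kappa_1$. If $k>k_0$, then $\|g-g_0\|^2>s_k^2/4$ and $\|g-g_0\|_n^2\ge s_k^2/8$, so both norms exceed $s_k/3$. By (6.1),
$$\psi(s_k/3)\ge\psi(s_k)/9\ge s_k\sqrt{(h+k)/n}\big/9,$$
and $Z_k\le\kappa_1\psi(s_k/3)$ once $\kappa_1\ge54C_1$.

The stated inequality therefore holds with $V=\sum_j\sum_kZ_k1_{\Omega_k^c}$. Integrating (6.3) gives $(EZ_k^2)^{1/2}\le Cs_k\sqrt{h/n}$. By the Cauchy–Schwarz inequality,
$$EV\le C\sum_j\sum_k2^k\delta_j\sqrt{h_j/n}\;e^{-2h_j-2k}\le\frac{C\delta_0}{\sqrt n}\sum_jh_je^{-2h_j}\le\frac{C\delta_0}{\sqrt n}.\qquad∎$$

**Lemma 2.** *For any pilot $\hat f_0$ based on $Z^{(1)}$ with values in $[-1,1]$, and any $g\in F_j$, Step 3 gives*
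$$ER(\tilde f)\le R(g)+C\psi_j\big((E\|g-\hat f_0\|^2)^{1/2}\big).$$

*Proof.* Condition on $Z^{(1)}$. Apply Lemma 1 with $g_0=\hat f_0$ and $\phi_g=|y-g(\mathbf x)|-|y-g_0(\mathbf x)|$. By the definition of $\tilde f$,
$$P\phi_{\tilde f}\le P_n\phi_g+\kappa_1\psi_j(\|g-\hat f_0\|_n)+V.$$
Take expectations, using the concavity of $\psi_j$ in $r^2$ and $EV\le C\psi_j(0)$. ∎

**Lemma 3.** *Under the assumptions of Theorem 2, $E\|\hat f_0-f\|^2\le C(\|g-f\|^2+b_j^2)$ for all $j$ and $g\in F_j$.*

*Proof.* Apply Lemma 1 on $Z^{(1)}$ with $g_0=f$, taking $\gamma=1/2$ and $\lambda=1$ in that lemma. With $z=nr^2/h$,
$$\psi(r;h,\sqrt{h/n})\le(h/n)\big[1+\sqrt{z\{1+\log(1+z)\}}\big],$$
and the bracket is $o(z)$ as $z\to\infty$. Hence there is an absolute $\kappa_2$ such that, for any 4-Lipschitz $\phi$ vanishing at zero, all $j$ and all $g\in F_j$,
$$|(P_n-P)\phi_g|\le\frac{\|g-f\|^2}8+\frac{\kappa_2h_j}n+V',\qquad EV'\le\frac Cn.\tag{6.4}$$

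*Under Condition 3.* The function $b\mapsto E\{H(\varepsilon-b)-H(\varepsilon)\mid\mathbf x\}$ has derivative zero at zero, by symmetry. Its derivative is absolutely continuous with slope $P(|\varepsilon-b|<3\mid\mathbf x)$, which lies in $[1/2,1]$ for $|b|<2$. So $\phi_g=H(y-g)-H(y-f)$ satisfies
$$\|g-f\|^2/4\le P\phi_g\le\|g-f\|^2/2.$$
By (6.4) and the definition of the pilot, $\|\hat f_0-f\|^2/8\le P_n\phi_g+\kappa_2h_j/n+V'$. Taking expectations proves the claim.

*Under Condition 2.* Condition on the design points. Fix $k,l$ and $u\in U_{kl}$, and write $t=t_{kl}$, $M=(n/t)^{1/p}$ and
$$b=(t/n)^\gamma=M^{1-p}=Mt/n.$$
The average of $E|u(\mathbf x_i)Y_i|^p$ is at most 4. So $P_nT_M(uY)$ estimates $\langle u,f\rangle_n$ with bias at most $4b$, and its terms have average variance at most $4M^{2-p}$. Bernstein's inequality gives
$$P\{|P_nT_M(uY)-\langle u,f\rangle_n|>9zb\}\le2e^{-tz},\qquad z\ge1.$$
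The corresponding term in $\Delta(f)$ thus has second moment at most $Cb^2e^{-5t}$. Since $b^2\le tn^{-2\gamma}$ and $|U_{kl}|\le e^{2t}$, summing and using (2.1) gives $E\Delta(f)^2\le Cn^{-2\gamma}$.

Now fix $g\in F_j$, let the pilot be chosen from $F_k$, and put
$$L=\Delta(g)+90b_j\le\Delta(f)+\|g-f\|_n+90b_j.$$
Then $\Delta(\hat f_0)+90b_k\le L$, and in particular $h_k/n\le b_k^2\le L^2$. By the net property and $(t_{jk}/n)^\gamma\le b_j+b_k$,
$$\|\hat f_0-g\|_n\le2\max_{u\in U_{jk}}\langle u,\hat f_0-g\rangle_n\le2\{\Delta(\hat f_0)+\Delta(g)+90(b_j+b_k)\}\le4L.$$
Finally, (6.4) with $\phi=\min(u^2,4)$ gives
$$\tfrac78\|\hat f_0-f\|^2\le\|\hat f_0-f\|_n^2+\kappa_2h_k/n+V'.$$
Combine these bounds and take expectations. ∎

By Lemma 3 and $b_j\le\delta_j$, we have $(E\|g-\hat f_0\|^2)^{1/2}\le C(\|g-f\|+\delta_j)$. Theorem 2 now follows from Lemma 2 and (6.1). ∎

### 6.3. Proof of Theorem 3

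Part 1 is Theorem 2 with $\lambda=\delta(n/h)^\gamma$. For the other parts we may assume $|\hat f|\le1$, since clipping does not increase $R$.

Suppose the design has $k$ cells of equal probability. For $\omega\in\{0,1\}^k$, let $g_\omega=a\omega_l$ on cell $l$. We call these functions the *cube of height $a$*. The next lemma is a form of Assouad's argument.

**Lemma 4.** *Let $Q_0,Q_1$ be laws with $\int\sqrt{dQ_0\,dQ_1}\ge1-k/(4n)$. Suppose that the functions $e_s(y)=E_{Q_s}(|Y-y|-|Y-as|)$, $s=0,1$, are nonnegative and that $e_0+e_1\ge v$. Under $P_\omega$, let $Y$ given $\mathbf x$ have law $Q_{\omega_l}$ on cell $l$. Then every estimator has, for some $\omega$,*
$$E_\omega\big(|Y-\hat f(\mathbf x)|-|Y-g_\omega(\mathbf x)|\big)\ge v/16.$$

*Proof.* If $\omega$ and $\omega'$ differ only in coordinate $l$, their sample laws have affinity at least $(1-1/(4n))^{2n}\ge1/2$. The integral of the minimum of their densities is at least half the squared affinity, hence at least $1/8$. At a new point in cell $l$, the two expected excess risks therefore add up to at least $v/8$. Average over such pairs and over the new point. ∎

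Take $k=\lceil h/4\rceil\le n$, and let $\mathbf x$ be uniform on $[0,k)$ with unit cells. In each of the three problems, and for each $a\in(0,1]$, some candidate family contains the cube of height $a$:

- In (I), $2^k\le K$.
- In (II), use the cell indicators, as $k\le m$.
- In (III), $k\le m\lfloor\log_2(q/m)\rfloor$. Arrange the cells in $m$ blocks of at most $\lfloor\log_2(q/m)\rfloor$ cells each. Take as predictors the indicators of all unions of cells within a block; there are at most $q$ of them.

**Lemma 5.** *Under $P$, let $Y\in[-1,1]$ have a conditional law that depends only on the cell of $\mathbf x$. If a candidate $g$ is constant on cells and $|Y-g(\mathbf x)|\le r$ almost surely, then $E_P(|Y-\hat f(\mathbf x)|-|Y-g(\mathbf x)|)\le\rho(r)$.*

*Proof.* Cut each cell into $N$ equal pieces. Define a random $f$ by drawing one value for each piece, independently, from the law of $Y$ in its cell. The model $Y=f(\mathbf x)$ has $\varepsilon=0$, so it satisfies all the conditions, and $\|g-f\|\le r$. When the $2n+1$ design points fall in distinct pieces, the responses, averaged over $f$, have the same conditional law as under $P$. The probability of this tends to one as $N\to\infty$, and the losses are bounded. ∎

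**Step A: $\rho(0)\ge c(h/n)^{\gamma+1/2}$.** Under Condition 2, let $\tau^2=k/(12n)$ and $0<a\le\tau^{2\gamma}$. Let $\zeta$ take the values
$$-a,\qquad0,\qquad\frac{a(1-\tau-\tau^2)}{2\tau^2}$$
with probabilities $(1-\tau-\tau^2)/2$, $(1+\tau-\tau^2)/2$ and $\tau^2$. Its mean and median are zero, and
$$E|\zeta|^p\le a^p/2+2^{-p}a^p\tau^{2-2p}\le1.$$
Let $Q_0$ and $Q_1$ be the laws of $-\zeta$ and $a+\zeta$. Then $P_\omega$ satisfies Condition 2 with $f=g_\omega$. The affinity is $\{(1-\tau^2)^2-\tau^2\}^{1/2}\ge1-3\tau^2$. The one-sided slopes of the convex function $e_s$ at $as$ have magnitudes $\tau+\tau^2$ and $1-2\tau^2$, so $e_s(y)\ge\tau|y-as|$. Lemma 4 applies with $v=\tau a$. Take $a=\tau^{2\gamma}$.

Under Condition 3, let $Q_s=N(as,1)$ with $0<a\le\sqrt{k/n}$. The affinity is $e^{-a^2/8}$. The function $e_0$ is even and convex, with $e_0''\ge0.7$ on $[-1/2,1/2]$. So $e_0+e_1\ge2e_0(a/2)\ge a^2/6$. Take $a=\sqrt{k/n}$.

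**Step B: $\rho(r)\ge cr\sqrt{h/n}$.** Let $a=r$ and $\tau^2=k/(4n)$. Let $Q_s$ be supported on $\{0,r\}$, with mass $(1+\tau)/2$ at $rs$. The affinity is $\sqrt{1-\tau^2}\ge1-\tau^2$, and $e_s(y)\ge\tau|y-rs|$. Lemmas 4 and 5 give $\rho(r)\ge\tau r/16$. Since $g_\omega$ is the conditional median under $P_\omega$, Lemma 4 with $r=1$ also proves the last statement of Remark 1 after Theorem 3.

**Step C: proof of Part 3.** Let $a=r/2$, and use a family containing the constants $0$ and $a$. Let $Y$ be independent of $\mathbf x$, with the following probabilities.

| | $-a$ | $0$ | $a$ |
|---|---|---|---|
| $P_0$ | $(1-\tau)/2$ | $\tau$ | $(1-\tau)/2$ |
| $P_1$ | $(1-3\tau)/2$ | $\tau$ | $(1+\tau)/2$ |

Let $\Omega=\{\hat f(\mathbf x)>a/2\}$. Under $P_0$, $f=0$ is a candidate, the error is symmetric and bounded by 1, and predicting $y$ has excess risk at least $\tau|y|$. Thus
$$\rho(0)\ge(\tau r/4)P_0(\Omega).$$
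Under $P_1$, predicting $y$ costs at least $\tau|y-a|$ more than predicting $a$, and $|Y-a|\le r$. By Lemma 5,
$$\rho(r)\ge(\tau r/4)P_1(\Omega^c).$$
So $\rho(r)<\tau r/8$ implies $P_1(\Omega)>1/2$. The chi-squared divergence of $P_1$ from $P_0$ for one observation is $4\tau^2/(1-\tau)\le6\tau^2$. The Cauchy–Schwarz inequality gives $P_1(\Omega)^2\le P_0(\Omega)e^{12n\tau^2}$, and Part 3 follows.

**Step D: proof of Part 2.** Put $u=\sqrt{h/n}$ and
$$\delta=\min\big[1,\max\{u^{2\gamma},\rho(0)/u\}\big].$$
Step A gives $\rho(r)\ge\rho(0)\ge c\delta u$, and Step B gives $\rho(r)\ge cru$. Let $L=\log(1+r^2/\delta^2)$. If $L\le48h$, these two bounds suffice.

Otherwise $\delta<1$, so $\rho(0)\le\delta u$. Since $\delta\ge u$, we have $L\le\log(1+n)\le n$. Thus $\tau=\sqrt{L/(48n)}$ lies in $(u,1/3]$. Also $r/\delta\ge e^{L/2}/2$, so
$$\frac{\tau r}{16}e^{-12n\tau^2}\ge\frac{\delta u}{32}e^{L/4}>\delta u\ge\rho(0).$$
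By Part 3, $\rho(r)\ge\tau r/8\ge cr\sqrt{L/n}$. The three lower bounds together give $\rho(r)\ge c\psi(r;h,\delta)$. ∎

### 6.4. Proof of Theorem 4

Constants now depend on $\beta,d,\gamma$, and $n$ may be taken large. The class $\mathcal H^\beta$ has a $t$-net in the supremum norm with logarithmic size at most $Ct^{-d/\beta}$ (van der Vaart and Wellner (1996, Theorem 2.7.1)). Disjoint smooth bumps show that, on $k$ suitably spaced points, it contains the cube of any height $a\le ck^{-\beta/d}$. In the lower bounds the design is uniform on those points.

Let $\beta>d/2$ and $k=\lceil n^{\gamma d/(\beta+\gamma d)}\rceil$. Then $t=k^{-\beta/d}$ satisfies $c(k/n)^\gamma\le t\le(k/n)^\gamma$. The constructions of Step A with $a=c(k/n)^\gamma$ give the lower bound $c(k/n)^{\gamma+1/2}$, which is the stated rate.

For the upper bound, let $h=C'k$ with $C'$ large, and let $\delta=(h/n)^\gamma$. Compute the pilot from the members of a $t$-net, each taken as a model of complexity $h$. By Lemma 3, $E\|\hat f_0-f\|^2\le C\delta^2$. In Step 3 use the single model $\mathcal H^\beta$, with $\lambda=1$.

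To verify (6.2) for $s\ge\delta$, write $g-g_0=(g-\pi g)+(\pi g-g_0)$, where $\pi g$ is the nearest member of the net. By Dudley's entropy bound, the first part contributes at most
$$Cn^{-1/2}\int_0^tv^{-d/(2\beta)}\,dv\le Cs\sqrt{k/n}.$$
The second part ranges over at most $e^{Ck}$ functions bounded by 2 and of norm at most $2s$. By Bernstein's inequality it contributes at most $C(s\sqrt{k/n}+k/n)\le Cs\sqrt{k/n}$. These constants do not depend on $C'$, so (6.2) holds for large $C'$. Lemma 2 with $g=f$ and (6.1) give $ER(\tilde f)\le C\delta\sqrt{h/n}$, as required.

Let $\beta<d/2$. Lemma 4 with $k=4n$, $Q_s$ the point mass at $as$, and $v=a=cn^{-\beta/d}$ gives the lower bound. For the upper bound, minimize $P_n|Y-g|$ over $\mathcal H^\beta$. By symmetrization, contraction and Dudley's bound truncated at $t=n^{-\beta/d}$, the excess risk is at most
$$C\Big(t+n^{-1/2}\int_t^2v^{-d/(2\beta)}\,dv\Big)\le Cn^{-\beta/d}.\qquad∎$$
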